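\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Rm}{R_{\rm m}}
\newcommand{\bmax}{b_{\rm m}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{A short proof of the Hopf bifurcation in a time-delayed feedback-evolving game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contributions to a common resource often take time to have an effect. For a feedback-evolving game with such a delay, Yan, Chen, Qiu and Szolnoki showed that stability does not depend on the delay when contributions are fixed. When contributions are proportional to the harvest, the interior fixed point, if it exists, loses stability in a Hopf bifurcation. Their proof treats many parameter cases and finds the direction of the bifurcation by a long center manifold computation. Here we give a short proof. The linearization at every boundary fixed point is triangular, and in the interior the system is a single second-order equation for the log-odds of cooperation. One identity then shows that the critical roots are simple and cross transversally, and it also yields an explicit number whose sign, when nonzero, gives the direction and stability of the bifurcating cycles. Evaluating this number, we confirm that the bifurcation is supercritical in the original numerical example, but find that it can also be subcritical.
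\end{abstract}

\noindent{\it Keywords}: cooperation, feedback-evolving game, time delay, Hopf bifurcation, harmonic balance

\section{Introduction}

The users of a common-pool resource change its abundance, and its abundance changes their incentives. Feedback-evolving games describe this loop by coupling strategy dynamics to an equation for the environment \cite{weitz,chen,tilman}. Weitz \emph{et al.} found that the coupling can sustain oscillations \cite{weitz}. Chen and Szolnoki showed that the success of punishment depends on how fast the resource grows \cite{chen}.

Yan \emph{et al.} added a delay between the contributions of cooperators and their effect on the resource \cite{yan}. Their main result is a dichotomy. For fixed contributions, the delay does not affect stability. For proportional contributions, it does not affect the boundary fixed points either, but an interior fixed point is stable below a critical delay and unstable above it. A Hopf bifurcation occurs at the critical delay, and its direction and stability are decided by a computable coefficient, provided that this coefficient is nonzero. The proof examines each fixed point in each parameter region, and then applies the center manifold algorithm of Hassard \emph{et al.} \cite{hassard}. We know of no other proof for this model.

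Short criteria for the direction are known for related first-order scalar equations. Wesson \emph{et al.} analyzed two-strategy delayed replicator dynamics \cite{wesson}, Bal\'azs and R\"ost treated equations of Wright type \cite{balazs}, and Itkin recently considered a replicator equation with delayed punishment \cite{itkin}. These equations have no resource variable, so the criteria do not apply here.

In this work we prove the dichotomy for all parameter regions at once. We use the fact that the resource level is an affine function of the growth rate of the log-odds of cooperation, so that the resource can be eliminated. The direction of the bifurcation then follows from three Fourier coefficients of a scalar equation. No adjoint eigenvector, bilinear form or center manifold coefficient has to be computed. The resulting formula can be evaluated by hand, and it shows that both directions occur for a moderately growing resource.

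\section{Model and Methods}

We keep the model and notation of reference \cite{yan}. Let $x\in[0,1]$ be the fraction of cooperators among $N$ individuals. Let $y\geq0$ be the amount of a resource with intrinsic growth rate $r$ and carrying capacity $\Rm$. Each individual harvests $\bmax y/\Rm$, and a defector pays a fine $\beta$ with probability $p$. All these parameters are positive. Contributions reach the pool after a delay $\tau\geq0$. Write $e_D=N\bmax/\Rm$. If each cooperator contributes a fixed amount $g>0$, then
\begin{equation}\label{fix}
\begin{cases}
\dot x=x(1-x)(p\beta-g),\\
\dot y=(r-e_D)y-ry^2/\Rm+gN\,x(t-\tau).
\end{cases}
\end{equation}
If each cooperator returns a share $\alpha\in(0,1]$ of the harvest, then
\begin{equation}\label{prop}
\begin{cases}
\dot x=x(1-x)(p\beta-\alpha\bmax y/\Rm),\\
\dot y=(r-e_D)y-ry^2/\Rm+\alpha e_D\,x(t-\tau)\,y(t-\tau).
\end{cases}
\end{equation}
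For system \eqref{prop} we put $e_C=(1-\alpha)e_D$ and
\[
h_C=\alpha\bmax\Big(1-\frac{e_C}{r}\Big),\qquad
h_D=\alpha\bmax\Big(1-\frac{e_D}{r}\Big),\qquad
K=\frac{p\beta-h_D}{h_C-h_D}.
\]
Its fixed points on the boundary are $F_0=(0,0)$, $F_1=(1,0)$, $F_2=(0,\Rm(1-e_D/r))$ if $r>e_D$, and $F_3=(1,\Rm(1-e_C/r))$ if $r>e_C$. There is an interior fixed point exactly when $h_D<p\beta<h_C$, namely $F_4=(K,\,p\beta\Rm/(\alpha\bmax))$.

We use two textbook results on a system $\dot u=F(u(t),u(t-T))$ with $F$ smooth and $F(0,0)=0$. Both are also used in reference \cite{yan}.

\medskip\noindent\emph{Linearized stability} \cite{hale,diekmann}. The origin is asymptotically stable if all characteristic roots have negative real part, and unstable if some root has positive real part. If $0$ is a simple root and all other roots have negative real part, the linearized system is stable but not asymptotically stable.

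\medskip\noindent\emph{Hopf theorem} (\cite{hassard}; \cite[chapter X]{diekmann}). Suppose that at $T=T_0>0$ there are simple roots $\pm\ii\omega$, $\omega>0$, with $\Re(d\lambda/dT)>0$, and that all other roots have negative real part. Let $q\ee^{\ii\omega t}$, $q\neq0$, solve the linearized system. Then a family of periodic solutions $u=U(\Omega t,\varepsilon)$ bifurcates from the origin. Here $U(\varphi,\varepsilon)$ is $2\pi$-periodic in $\varphi$, the functions $U$, $\Omega$, $T$ are smooth in $\varepsilon$ near $0$, and
\[
U=2\varepsilon\Re(q\ee^{\ii\varphi})+O(\varepsilon^2),\quad
\Omega=\omega+\Omega_2\varepsilon^2+O(\varepsilon^3),\quad
T=T_0+T_2\varepsilon^2+O(\varepsilon^3).
\]
For small $\varepsilon>0$ these cycles are orbitally asymptotically stable if $T_2>0$ (the supercritical case) and unstable if $T_2<0$ (the subcritical case). As usual, the delay is made an ordinary smooth parameter by measuring time in units of $T$.

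\medskip
Our techniques are classical. Log-odds are a standard coordinate for replicator equations \cite{hofbauer}. We count roots as they cross the imaginary axis, following Cooke and Grossman \cite{cooke}, and we use the well-known dominance of the real root under positive delayed feedback \cite{smith}. We find $T_2$ by harmonic balance, that is, by the Poincar\'e--Lindstedt method; see references \cite{casal,stech} for computations of this kind in delay equations. Our contribution is the reduction that makes these arguments short for the present model.

\section{Results}

With fixed contributions, neither the characteristic roots nor the stability of any fixed point depend on the delay (Theorem \ref{thmA} in appendix A). With proportional contributions, the local behavior is given by Theorem \ref{thmB} in appendix B. Its proof does not distinguish growth rates, but we describe its content in the three regions of reference \cite{yan}. The point $F_0$ is always unstable. In the border cases the statement ``stable but not asymptotically stable'' refers to the linearized system, from which it is also derived in reference \cite{yan}.

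\subsection{Slowly growing resource pool}

For $r\leq e_C$ the only other fixed point is $F_1$. If $r<e_C$, it is asymptotically stable for every delay, so even a nearly cooperative population exhausts a small stock. If $r=e_C$, its linearization is stable but not asymptotically stable.

\subsection{Moderately growing resource pool}

For $e_C<r\leq e_D$ the point $F_1$ is unstable for every delay. Likewise for every delay, $F_3$ is asymptotically stable if $p\beta>h_C$ and unstable if $p\beta<h_C$. In the latter case $F_4$ exists, and the delay matters.

Whenever $F_4$ exists, for any value of $r$, we define
\begin{equation}\label{par}
\kappa=p\beta(1-K),\quad m=\frac{\alpha e_DK}{\kappa},\quad
s=\frac{r}{\alpha\bmax(1-K)},\quad a=m+s,\quad k=\frac{1-2K}{1-K}.
\end{equation}
Let $\omega$ be the unique positive solution of $\omega^4+(a^2-m^2)\omega^2=m^2$, and let
\begin{equation}\label{tauc}
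\theta=\arctan\frac1\omega-\arctan\frac\omega a,\qquad
\tau_{\rm c}=\frac{\theta}{\kappa\omega}.
\end{equation}
Then $F_4$ is asymptotically stable for $\tau<\tau_{\rm c}$ and unstable for $\tau>\tau_{\rm c}$, with a Hopf bifurcation at $\tau_{\rm c}$. To state its direction, put $\eta=\ee^{\ii\theta}$, $\nu=\omega^2/m$, $\sigma=s\nu$, and
\begin{align}
z_2&=-\frac{k/2-\ii\omega+\sigma\eta^2}{1-2\ii\omega+2\ii\omega(a+2\ii\omega)\eta^2/m},\label{z2}\\
\Gamma&=(k-\ii\omega)(z_2+2\sigma-k/2)-4\sigma\eta z_2+k-1,\label{Gamma}\\
B&=1+\nu\eta+\theta(\omega+\ii),\qquad \Lambda=\Im(\Gamma\bar B).\label{Lambda}
\end{align}
If $\Lambda>0$, stable cycles bifurcate for $\tau>\tau_{\rm c}$. If $\Lambda<0$, unstable cycles bifurcate for $\tau<\tau_{\rm c}$.

\begin{table}[ht]
\centering\small
\begin{tabular}{lccc}
\hline
 & I (moderate) & II (moderate) & III (rapid)\\
\hline
$r,\ \bmax$ & $0.35,\ 0.5$ & $0.873,\ 0.97$ & $0.8,\ 0.5$\\
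$N,\ \Rm$ & $1000,\ 1000$ & $900,\ 970$ & $1000,\ 1000$\\
$p,\ \beta$ & $0.25,\ 0.125$ & $0.1,\ 0.1$ & $0.25,\ 0.5$\\
\hline
$K$ & $0.775$ & $0.1$ & $0.4$\\
$m,\ s,\ k$ & $248/9,\ 56/9,\ -22/9$ & $5,\ 2,\ 8/9$ & $4/3,\ 16/3,\ 1/3$\\
\hline
$\omega,\ \theta$ & $1.4069,\ 0.5763$ & $1,\ 0.6435$ & $0.2040,\ 1.3389$\\
$\tau_{\rm c}$ & $58.257$ & $71.50$ & $87.50$\\
$z_2$ & $-0.507-0.066\ii$ & $-0.021-0.301\ii$ & $-0.057-0.003\ii$\\
$\Gamma$ & $-6.773-1.511\ii$ & $-0.376-0.197\ii$ & $-0.624+0.014\ii$\\
$B$ & $1.871+0.615\ii$ & $1.804+0.764\ii$ & $1.280+1.369\ii$\\
$\Lambda$ & $1.34$ & $-0.07$ & $0.87$\\
\hline
\end{tabular}
\caption{Equations \eqref{par}--\eqref{Lambda} for three parameter sets with $\alpha=0.5$. The last six rows are rounded.}\label{tab}
\end{table}

Column I of table \ref{tab} is the example in figure 3 of reference \cite{yan}. We recover the critical delay reported there, and $\Lambda>0$ confirms that this bifurcation is supercritical.

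Yan \emph{et al.} call the bifurcation supercritical when they discuss their simulations, while their appendix derives a criterion without determining its sign. This description does not extend to the whole region. In column II we have exactly
\[
\omega=1,\quad \eta=\frac{4+3\ii}{5},\quad \nu=\frac15,\quad \sigma=\frac25,\quad
z_2=-\frac{178+2567\ii}{8541}.
\]
Hence $\Lambda=-0.1835\ldots+(0.1788\ldots)\,\theta$, which is negative because $\theta=\arctan(3/4)<1$. This bifurcation is subcritical.

\subsection{Rapidly growing resource pool}

For $r>e_D$ the point $F_1$ is again unstable, and $0<h_D<h_C$. For every delay, $F_2$ is asymptotically stable if $p\beta<h_D$, and $F_3$ is asymptotically stable if $p\beta>h_C$. Each is unstable under the reverse strict inequality. Between the two thresholds $F_4$ exists, and equations \eqref{par}--\eqref{Lambda} apply unchanged. Column III of table \ref{tab} is a supercritical example.

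In this region the bifurcation is also supercritical whenever $p\beta$ is close enough to $h_D$. Indeed, let $p\beta\downarrow h_D$ with the other parameters fixed. Then $K,m,\omega,\nu,\sigma\to0$, $k\to1$, $a\omega/m\to1$ and $\theta\to\pi/2$. Therefore
\[
z_2\to-\frac{1+2\ii}{10},\qquad \Gamma\to-\frac{3+\ii}{5},\qquad
B\to1+\frac{\ii\pi}{2},\qquad \Lambda\to\frac{3\pi-2}{10}>0.
\]
The factor $3\pi-2$ is familiar from Wright's equation \cite{chow}. That the bifurcation is supercritical throughout the region $r>e_D$ is proved neither here nor in reference \cite{yan}.

\section{Discussion}

The proof explains why the two contribution rules behave differently. With fixed contributions the strategies do not respond to the resource, so the delay only shifts the input of the resource equation in time. With proportional contributions the same decoupling holds to first order at the boundary, where the factor $x(1-x)$ vanishes. What remains there is a positive feedback of the resource on itself, and a delay cannot change its stability. Only at the interior fixed point does the delay enter a negative feedback loop, in which cooperation increases the resource and an abundant resource makes cooperation costly.

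The direction of the resulting bifurcation matters for management. In the supercritical case, a delay slightly above the threshold produces a small stable oscillation. In the subcritical case, an unstable cycle shrinks onto the fixed point as the threshold is approached, so the perturbations from which the system is sure to recover become arbitrarily small. Both cases occur in this model, and a nonzero value of $\Lambda$ tells them apart.

\section*{Appendix A. Fixed contribution}

\begin{theorem}\label{thmA}
Let $(x^*,y^*)$ be a fixed point of system \eqref{fix}, and let $\tau\geq0$.
\begin{enumerate}
\item[(1)] Its characteristic roots are $(1-2x^*)(p\beta-g)$ and $r-e_D-2ry^*/\Rm$.
\item[(2)] It is stable, asymptotically stable or unstable if and only if it is so for $\tau=0$.
\end{enumerate}
\end{theorem}

\noindent{\bf Proof.} (1) The characteristic matrix is triangular, and the delay appears only off the diagonal.

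(2) The equation for $x$ is an autonomous ordinary differential equation. So if $(x,y)$ solves \eqref{fix}, then $(x(t-\tau),y(t))$ solves the undelayed system for $t\geq\tau$. Conversely, if $(X,Y)$ solves the undelayed system for $t\geq0$, then $(X(t+\tau),Y(t))$ solves \eqref{fix}, where $Y=Y(0)$ on $[-\tau,0]$. By continuous dependence on $[0,\tau]$, both constructions send initial data near the fixed point to initial data near the fixed point. Stability and attraction therefore transfer in both directions. \hfill$\square$

\medskip
The final state is equally easy to find. If $0<x(0)<1$, then $x$ tends to $x_\infty=1$, $x(0)$ or $0$ according as $p\beta>g$, $p\beta=g$ or $p\beta<g$, and $y(t)>0$ for $t>\tau$. When $x(t-\tau)$ is replaced by a constant $c\geq0$, every positive solution of the resource equation tends to
\[
\hat y(c)=\frac{\Rm}{2r}\Big[r-e_D+\sqrt{(r-e_D)^2+4rgNc/\Rm}\,\Big].
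\]
Since $\hat y$ is continuous, comparison with constants $c\geq0$ close to $x_\infty$ gives $y\to\hat y(x_\infty)$ for every delay.

\section*{Appendix B. Proportional contribution}
\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}

\begin{theorem}\label{thmB}
Consider system \eqref{prop}.
\begin{enumerate}
\item[(1)] For every $\tau\geq0$, the point $F_0$ is unstable. The points $F_1$, $F_2$, $F_3$, when they exist, are asymptotically stable if $r<e_C$, $p\beta<h_D$, $p\beta>h_C$, respectively. Each is unstable under the reverse strict inequality. In the case of equality its linearization is stable but not asymptotically stable.
\item[(2)] Let $h_D<p\beta<h_C$, and define $\tau_{\rm c}$ by \eqref{tauc}. Then $\tau_{\rm c}>0$, and $F_4$ is asymptotically stable for $0\leq\tau<\tau_{\rm c}$ and unstable for all $\tau>\tau_{\rm c}$. A Hopf bifurcation with frequency $\kappa\omega$ occurs at $\tau_{\rm c}$.
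\item[(3)] Under the assumption of (2), the bifurcating cycles, with a suitable amplitude parameter $\varepsilon$, exist at
\[
\tau=\tau_{\rm c}+\frac{\Lambda}{\kappa\omega(1+\nu^2)}\,\varepsilon^2+O(\varepsilon^3),
\]
where $\Lambda$ is given by \eqref{Lambda}. If $\Lambda>0$, the bifurcation is supercritical and the small cycles are orbitally asymptotically stable. If $\Lambda<0$, it is subcritical and they are unstable.
\end{enumerate}
\end{theorem}

In reference \cite{yan} the criterion is expressed by the coefficients $\mu_2$ and $\beta_2$ of Hassard \emph{et al.} There $\mu_2$ is the coefficient of $\varepsilon^2$ in the delay, for another scaling of $\varepsilon$, and $\beta_2=-2\mu_2\Re\lambda'(\tau_{\rm c})$. We show below that $\Re\lambda'(\tau_{\rm c})>0$, so $\mu_2$, $-\beta_2$ and $\Lambda$ have the same sign. Part (3) thus decides exactly the same cases.

\subsection*{B1. Boundary fixed points}

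{\bf Proof of (1).} If $x^*\in\{0,1\}$, the linearized equation for $x$ does not contain $y$. The characteristic function therefore factors as
\[
(\lambda-\lambda_1)(\lambda+P-Q\ee^{-\lambda\tau}),
\]
where $\lambda_1=(1-2x^*)(p\beta-\alpha\bmax y^*/\Rm)$, $P=e_D-r+2ry^*/\Rm$ and $Q=\alpha e_Dx^*\geq0$. On the real line the second factor has derivative at least $1$. It has a unique real zero $\lambda_2$, which is simple and has the sign of $Q-P$. Any zero $\lambda$ of this factor with $\Re\lambda\geq\lambda_2$ satisfies
\[
|\lambda+P|=Q\ee^{-\tau\Re\lambda}\leq Q\ee^{-\tau\lambda_2}=\lambda_2+P\leq\Re(\lambda+P),
\]
so it is real and equals $\lambda_2$. Stability is therefore decided by the signs of $\lambda_1$ and $Q-P$, which do not depend on $\tau$:
\[
\begin{array}{c|cccc}
 & F_0 & F_1 & F_2\ (r>e_D) & F_3\ (r>e_C)\\ \hline
\lambda_1 & p\beta & -p\beta & p\beta-h_D & h_C-p\beta\\
Q-P & r-e_D & r-e_C & e_D-r & e_C-r
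\end{array}
\]
In each case of equality one entry is zero and the other is negative. All the claims follow from linearized stability. \hfill$\square$

\subsection*{B2. Interior fixed point and critical delay}

{\bf Proof of (2).} We take $\kappa t$ as the new time, so that the delay is $T=\kappa\tau$, and we write a prime for the new time derivative. With $F_4=(K,y^*)$, set
\[
z=(1-K)\Big(\ln\frac{x}{1-x}-\ln\frac{K}{1-K}\Big),\qquad v=\frac{y}{y^*},\qquad f(z)=\frac xK.
\]
We have $ry^*/\Rm=\kappa s$, and the equilibrium condition reads $r-e_D=\kappa(s-m)$. System \eqref{prop} becomes
\[
z'=1-v,\qquad v'=(s-m)v-sv^2+m\,[f(z)v](t-T).
\]
Substituting $v=1-z'$ gives
\begin{equation}\label{scalar}
z''+az'-sz'^2+m\,[f(z)(1-z')-1](t-T)=0.
\end{equation}
As a first-order system for $(z,z')$, this is \eqref{prop} in smooth coordinates centered at $F_4$. From $f(0)=1$ and $df/dz=f(1-Kf)/(1-K)$ we obtain
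\begin{equation}\label{taylor}
f(z)=1+z+\tfrac12kz^2+\tfrac16(k^2+2k-2)z^3+O(z^4).
\end{equation}
In particular, the characteristic function is
\[
\Delta(\lambda,T)=\lambda(\lambda+a)+m(1-\lambda)\ee^{-\lambda T}.
\]

Zero is never a root. A number $\ii\omega$ with $\omega>0$ is a root exactly when
\begin{equation}\label{root}
\omega(a+\ii\omega)=m(\omega+\ii)\ee^{-\ii\omega T}.
\end{equation}
Taking moduli gives $a^2+\omega^2=m^2(1+\omega^{-2})$, which is the equation defining $\omega$ in section 3.2. Taking arguments gives $\omega T\equiv\theta\pmod{2\pi}$. Since $a>m$, the equation for the moduli forces $\omega/a<1/\omega$, so $0<\theta<\pi/2$. Thus the first delay with imaginary roots is $T_0=\theta/\omega=\kappa\tau_{\rm c}>0$.

At every delay with imaginary roots we have $\ee^{-\ii\omega T}=\bar\eta$. Put $B_T=1+\nu\eta+\omega T(\omega+\ii)$, so that $B_{T_0}=B$. Differentiating $\Delta$ and replacing $a+\ii\omega$ by means of \eqref{root}, we find at $(\ii\omega,T)$ that
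\begin{equation}\label{der}
\partial_\lambda\Delta=\frac{\ii m\bar\eta}{\omega}B_T,\qquad
\partial_T\Delta=-m\bar\eta\,\omega(\omega+\ii).
\end{equation}
The imaginary part of \eqref{root} says that $\Im[(\omega+\ii)\bar\eta]=\nu$. This gives the identity
\begin{equation}\label{key}
\Im\big[(\omega+\ii)\bar B_T\big]=1+\nu^2.
\end{equation}
Hence $B_T\neq0$, the roots $\pm\ii\omega$ are simple, and
\[
\Re\frac{d\lambda}{dT}=\Re\frac{\omega^2(\omega+\ii)}{\ii B_T}
=\frac{\omega^2(1+\nu^2)}{|B_T|^2}>0.
\]

Both roots of $\Delta(\lambda,0)=\lambda^2+s\lambda+m$ have negative real part. For any $T\geq0$, a root with $\Re\lambda\geq0$ satisfies $|\lambda|^2\leq|\lambda(\lambda+a)|\leq m(1+|\lambda|)$, so it lies in a fixed disk. By Rouch\'e's theorem, roots can enter or leave the right half-plane only through the imaginary axis. The first crossing is at $T_0$, and every crossing is from left to right. So all roots have negative real part for $T<T_0$, at least two have positive real part for every $T>T_0$, and the hypotheses of the Hopf theorem hold at $T_0$. \hfill$\square$

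\subsection*{B3. Direction and stability of the bifurcation}

{\bf Proof of (3).} The Hopf theorem, with $q=(1,\ii\omega)$, provides a smooth family of cycles of \eqref{scalar}. It remains to compute $T_2$. Put $\varphi=\Omega t$. The coefficient of $\ee^{\ii\varphi}$ in $z$ is $\varepsilon+O(\varepsilon^2)$. After a smooth phase shift and reparametrization, which change neither $T_2$ nor $\Omega_2$, it is exactly $\varepsilon$.

Writing $D$ for the time derivative and using \eqref{taylor}, we see that the quadratic and cubic terms of \eqref{scalar} are
\begin{equation}\label{nonlin}
-sz'^2+m\Big[\tfrac12(k-D)z^2+\tfrac16(k^2+2k-2-kD)z^3\Big](t-T).
\end{equation}
At order $\varepsilon^2$ they contain only the harmonics $0$ and $\pm2$. The linear part multiplies the $n$th harmonic by $\Delta(\ii n\Omega,T)$, and $\Delta(\ii n\omega,T_0)\neq0$ for $n\neq\pm1$. Therefore
\[
z=\varepsilon(\ee^{\ii\varphi}+\ee^{-\ii\varphi})
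+\varepsilon^2(z_0+z_2\ee^{2\ii\varphi}+\bar z_2\ee^{-2\ii\varphi})+O(\varepsilon^3)
\]
for some constants $z_0$ and $z_2$. The coefficients that we need are
\[
\begin{array}{c|ccc}
 & \varepsilon^2 & \varepsilon^2\ee^{2\ii\varphi} & \varepsilon^3\ee^{\ii\varphi}\\ \hline
z^2 & 2 & 1 & 2(z_0+z_2)\\
z'^2 & 2\omega^2 & -\omega^2 & 4\omega^2z_2\\
z^3 & 0 & 0 & 3
\end{array}
\]
Recall that $s\omega^2=m\sigma$. Inserting the first two columns into \eqref{scalar} gives
\[
mz_0-2m\sigma+mk=0,\qquad
\Delta(2\ii\omega,T_0)\,z_2+m\sigma+m\bar\eta^2(k/2-\ii\omega)=0.
\]
So $z_0=2\sigma-k$, and $z_2$ is the number \eqref{z2}, whose denominator is $\eta^2\Delta(2\ii\omega,T_0)/m\neq0$. By the third column, the coefficient of $\varepsilon^3\ee^{\ii\varphi}$ in \eqref{nonlin} is
\[
-4m\sigma z_2+m\bar\eta\Big[(k-\ii\omega)(z_0+z_2)+\tfrac12(k^2+2k-2-\ii k\omega)\Big]=m\bar\eta\,\Gamma,
\]
with $\Gamma$ as in \eqref{Gamma}. The linear part contributes $\varepsilon\Delta(\ii\Omega,T)=\varepsilon^3(\ii\Omega_2\,\partial_\lambda\Delta+T_2\,\partial_T\Delta)+O(\varepsilon^4)$ to the same harmonic. The two contributions sum to zero, so \eqref{der} gives
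\[
\Gamma=\frac{\Omega_2}{\omega}B+\omega(\omega+\ii)T_2.
\]
We multiply by $\bar B$ and take imaginary parts. Since $\Omega_2$ is real it drops out, and \eqref{key} leaves
\[
\Lambda=\omega(1+\nu^2)\,T_2.
\]
As $\tau=T/\kappa$, this is the stated expansion. The numbers $T_2$ and $\Lambda$ have the same sign, so the Hopf theorem gives the direction and the stability. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{weitz}
Weitz J S, Eksin C, Paarporn K, Brown S P and Ratcliff W C 2016 {\em Proc. Natl. Acad. Sci. USA} {\bf 113} E7518--25

\bibitem{chen}
Chen X and Szolnoki A 2018 {\em PLOS Comput. Biol.} {\bf 14} e1006347

\bibitem{tilman}
Tilman A R, Plotkin J B and Ak\c{c}ay E 2020 {\em Nat. Commun.} {\bf 11} 915

\bibitem{yan}
Yan F, Chen X, Qiu Z and Szolnoki A 2021 Cooperator driven oscillation in a time-delayed feedback-evolving game, arXiv:2103.16813

\bibitem{hassard}
Hassard B D, Kazarinoff N D and Wan Y-H 1981 {\em Theory and Applications of Hopf Bifurcation} (Cambridge: Cambridge University Press)

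\bibitem{wesson}
Wesson E, Rand R and Rand D 2016 Hopf bifurcations in two-strategy delayed replicator dynamics {\em Int. J. Bifurcation Chaos} {\bf 26} 1650006

\bibitem{balazs}
Bal\'azs I and R\"ost G 2018 Hopf bifurcation and period functions for Wright-type delay differential equations, arXiv:1801.04325

\bibitem{itkin}
Itkin I 2026 Delayed repression and emergent instability in adaptive multi-agent systems, arXiv:2605.30392

\bibitem{hale}
Hale J K and Verduyn Lunel S M 1993 {\em Introduction to Functional Differential Equations} (New York: Springer)

\bibitem{diekmann}
Diekmann O, van Gils S A, Verduyn Lunel S M and Walther H-O 1995 {\em Delay Equations: Functional-, Complex-, and Nonlinear Analysis} (New York: Springer)

\bibitem{hofbauer}
Hofbauer J and Sigmund K 1998 {\em Evolutionary Games and Population Dynamics} (Cambridge: Cambridge University Press)

\bibitem{cooke}
Cooke K L and Grossman Z 1982 {\em J. Math. Anal. Appl.} {\bf 86} 592--627

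\bibitem{smith}
Smith H L 2011 {\em An Introduction to Delay Differential Equations with Applications to the Life Sciences} (New York: Springer)

\bibitem{casal}
Casal A and Freedman M 1980 {\em IEEE Trans. Autom. Control} {\bf 25} 967--73

\bibitem{stech}
Stech H W 1985 {\em J. Math. Anal. Appl.} {\bf 109} 472--91

\bibitem{chow}
Chow S-N and Mallet-Paret J 1977 {\em J. Differ. Equ.} {\bf 26} 112--59

\end{thebibliography}

\end{document}
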